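# A short proof of the minimaxity of Bayes estimators for densities in the Berger class

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\in\mathbb R^p$, $p\ge3$, have density $f(\|x-\theta\|^2)$ with finite second moment, and suppose that $F(t)=\frac12\int_t^\infty f(u)\,du\ge c\,f(t)$ for some $c>0$. Fourdrinier, Mezoued and Strawderman gave differential inequalities on a prior $\pi$ under which the generalized Bayes estimator of $\theta$ is minimax for quadratic loss, one for nonincreasing and one for nondecreasing $F/f$. We derive both of their theorems by completing a square and applying the Cauchy–Schwarz inequality. For a positive prior in $W^{2,1}_{loc}(\mathbb R^p)$ that is bounded outside a ball, the resulting sufficient condition is $(K-c)\|\nabla\pi\|^2/\pi+2c\,\Delta\pi\le0$. Here $K=\sup F/f$ if this is finite, or $K=E_0\|X\|^2/p$ if $F/f$ is nondecreasing. The proof uses neither unimodality of the sampling density nor spherical symmetry of the prior.

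**AMS subject classifications:** Primary 62C10, 62C20.

**Keywords and phrases:** Berger class, generalized Bayes estimators, minimaxity, quadratic loss, superharmonic priors.

**Contents**

1. Introduction
2. The model and the Bayes estimator
3. A minimaxity result
4. The case of nondecreasing $F(t)/f(t)$
5. Illustrating the results
6. Concluding remarks

Appendix A: Priors with unbounded derivatives

## 1. Introduction

We observe $X\in\mathbb R^p$, $p\ge3$, with density $f(\|x-\theta\|^2)$, and estimate $\theta$ with risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. Put
$$
F(t)=\frac12\int_t^\infty f(u)\,du,\qquad \sigma^2=\frac1p\,E_0\|X\|^2 .
$$
Throughout, the variance is finite and $f$ lies in the class of Berger [1]:
$$
\sigma^2<\infty\qquad\text{and}\qquad F\ge c\,f\ \text{ for some } c>0. \tag{1.1}
$$
It is classical that $X$ is minimax, with constant risk $p\sigma^2$. An estimator is therefore minimax if it dominates $X$, by which we mean that its risk never exceeds $p\sigma^2$.

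For a prior density $\pi$, let $m$ and $M$ be its convolutions with $f(\|\cdot\|^2)$ and $F(\|\cdot\|^2)$. The generalized Bayes estimator is $\delta_\pi(X)=X+\nabla M(X)/m(X)$. In the normal case, Stein [9] showed that superharmonic priors make it minimax. For certain nonnormal densities, Maruyama and Takemura [8] treated the prior $\|\theta\|^{2-p}$, and Fourdrinier and Strawderman [5] treated a class of spherical superharmonic priors with $F/f$ nondecreasing.

Our subject is the following pair of results of Fourdrinier, Mezoued and Strawderman [3]. Besides (1.1), both assume that the sampling density is unimodal, that $f$ and $f'$ decay at a prescribed rate, and that $\pi$ is spherically symmetric and belongs to $W^{2,1}_{loc}(\mathbb R^p)\cap C^2_b(\mathbb R^p\setminus B_r)$ for some ball $B_r$.

**Theorem A** ([3, Theorem 3.1]). *Let $F/f$ be nonincreasing with limit $c$ at infinity, and put $b=F(0)/f(0)$. Then $\delta_\pi$ dominates $X$ if*
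$$
b^2\,\frac{\|\nabla\pi\|^2}{\pi}+2c^2\,\Delta\pi\le0. \tag{1.2}
$$

**Theorem B** ([3, Theorem 4.1]). *Let $F/f$ be nondecreasing, with $d^2=E_0[(F/f)^2(\|X\|^2)]<\infty$. Then $\delta_\pi$ dominates $X$ if there is a spherical superharmonic function $w$ such that*
$$
\frac{\|\nabla\pi\|^2}{\pi}\le w\qquad\text{and}\qquad d^2\,w+2c^2\,\Delta\pi\le0. \tag{1.3}
$$

The proof in [3], like that in [5], bounds the risk difference by the expectation of
$$
\frac{\|\nabla M\|^2-2c\,\nabla M\cdot\nabla m+2c\,m\,\Delta M}{m^2}.
$$
It discards the cross term after showing that $\nabla M\cdot\nabla m\ge0$. This step needs a separate geometric lemma, whose proof is referred to an unpublished paper, and it is where unimodality and the symmetry of the prior enter. The term $\|\nabla M\|^2$ is then estimated separately for each theorem.

We keep the cross term and write
$$
\|\nabla M\|^2-2c\,\nabla M\cdot\nabla m=\|\nabla(M-cm)\|^2-c^2\|\nabla m\|^2 . \tag{1.4}
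$$
The Berger condition says exactly that $M-cm$ is the convolution of $\pi$ with a *nonnegative* kernel. The Cauchy–Schwarz inequality therefore applies to its gradient, and the sign of the cross term is never needed.

The risk identity we use goes back to Berger [1]; see Brandwein and Strawderman [2, Lemma 3.4 and Theorem 3.2]. The Cauchy–Schwarz step is the one familiar from the convexity of Fisher information, and it takes the place of Jensen's inequality in [3]. The covariance argument of Section 4 also has a counterpart in [3]. We have not seen (1.4) used for this problem.

Section 2 collects the calculus we need. Section 3 proves the main result and deduces Theorem A, and Section 4 deduces Theorem B. Examples and comments follow in Sections 5 and 6.

## 2. The model and the Bayes estimator

Write $\phi(x)=f(\|x\|^2)$ and $\Phi(x)=F(\|x\|^2)$, so that $m=\phi*\pi$ and $M=\Phi*\pi$.

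The function $F$ is finite on $(0,\infty)$ because $\phi$ is integrable. By (1.1), $F'=-f/2\ge-F/(2c)$ almost everywhere, so $e^{t/(2c)}F(t)$ is nondecreasing and $F(0)<\infty$. Thus $c\phi\le\Phi\le F(0)$, and $\Phi$ is locally Lipschitz. The chain rule and Tonelli's theorem give
$$
\nabla\Phi(x)=-x\,\phi(x),\qquad \int_{\mathbb R^p}\Phi=\sigma^2 . \tag{2.1}
$$
In particular, $\phi,\Phi\in L^1\cap L^\infty$ and $\Phi\in W^{1,1}(\mathbb R^p)$.

The prior need not be symmetric. We assume that, for some $r>0$,
$$
\pi>0,\qquad \pi\in W^{2,1}_{loc}(\mathbb R^p)\cap C^2_b(\mathbb R^p\setminus B_r), \tag{2.2}
$$
where $C_b^k$ denotes the functions whose derivatives of orders $0,\dots,k$ are continuous and bounded. Positivity is implicit in (1.2) and (1.3). Appendix A shows that the bounds on the derivatives of $\pi$ can be dropped.

By (2.2), $D^\alpha\pi\in L^1+L^\infty$ for $|\alpha|\le2$. The convolution of an $L^1$ function with an $L^\infty$ function is bounded and continuous, and by Fubini's theorem convolution commutes with weak derivatives. Hence $m,M\in C^2_b(\mathbb R^p)$, with
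$$
D^\alpha m=\phi*D^\alpha\pi,\qquad D^\alpha M=\Phi*D^\alpha\pi\qquad(|\alpha|\le2). \tag{2.3}
$$
Putting the derivative on $\Phi$ instead gives the known form [5, 8] of the posterior mean: for almost every $x$,
$$
\delta_\pi(x)=x+\frac1{m(x)}\int(\theta-x)\,\phi(x-\theta)\,\pi(\theta)\,d\theta=x+\frac{\nabla M(x)}{m(x)}. \tag{2.4}
$$

Finally, let $g$ be a vector field in $C^1_b(\mathbb R^p)$. Then $\Phi(\cdot-\theta)\,g$ belongs to $W^{1,1}$, so its divergence integrates to zero. By (2.1), this says that $E_\theta[(X-\theta)\cdot g(X)]=\int\Phi(x-\theta)\operatorname{div}g(x)\,dx$. Therefore
$$
E_\theta\|X+g(X)-\theta\|^2-p\sigma^2=\int\Big\{\phi(x-\theta)\,\|g(x)\|^2+2\,\Phi(x-\theta)\operatorname{div}g(x)\Big\}\,dx. \tag{2.5}
$$

## 3. A minimaxity result

**Theorem 3.1.** *Assume (1.1) and (2.2). Suppose that, for some constant $K\ge c$, we have $M\le Km$ and*
$$
(K-c)\,\frac{\|\nabla\pi\|^2}{\pi}+2c\,\Delta\pi\le0\quad\text{almost everywhere}. \tag{3.1}
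$$
*Then $\delta_\pi$ is minimax. More precisely, for every $\theta$,*
$$
R(\theta,\delta_\pi)\le p\sigma^2-c^2\,E_\theta\left\|\frac{\nabla m(X)}{m(X)}\right\|^2. \tag{3.2}
$$

*Proof.* Fix $\varepsilon>0$ and put $u=m+\varepsilon$ and $g=\nabla M/u$, so that $g\in C^1_b(\mathbb R^p)$. By (1.4),
$$
u^2\big(\|g\|^2+2c\operatorname{div}g\big)=\|\nabla(M-cm)\|^2+2c\,u\,\Delta M-c^2\|\nabla m\|^2. \tag{3.3}
$$
The kernel $H=\Phi-c\phi$ satisfies $0\le H\le\Phi$ and $H*\pi=M-cm\le(K-c)\,u$. Hence, by (2.3), the Cauchy–Schwarz inequality and (3.1),
$$
\begin{aligned}
\|\nabla(M-cm)\|^2=\|H*\nabla\pi\|^2
&\le(H*\pi)\left(H*\frac{\|\nabla\pi\|^2}{\pi}\right)\\
&\le u\left(\Phi*\frac{(K-c)\|\nabla\pi\|^2}{\pi}\right)\le-2c\,u\,\Delta M .
\end{aligned}
$$
(If $K=c$, then $H=0$ almost everywhere, and the conclusion is just $\Delta M\le0$, which follows from (3.1).) Thus (3.3) gives
$$
\|g\|^2+2c\operatorname{div}g\le-c^2\,\|\nabla m\|^2/u^2 .
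$$
In particular $\operatorname{div}g\le0$, so replacing $\Phi$ by $c\phi$ can only increase the right side of (2.5). It follows that
$$
E_\theta\left[\left\|X+\frac{\nabla M(X)}{m(X)+\varepsilon}-\theta\right\|^2+c^2\left\|\frac{\nabla m(X)}{m(X)+\varepsilon}\right\|^2\right]\le p\sigma^2 .
$$
Let $\varepsilon\to0$ and apply Fatou's lemma. □

**Corollary 3.1.** *Assume (1.1) and (2.2), and suppose that $F\le b\,f$ for a constant $b$. If (3.1) holds with $K=b$, then $\delta_\pi$ dominates $X$. In particular, Theorem A holds.*

*Proof.* Convolving $\Phi\le b\phi$ with $\pi$ gives $M\le bm$, so Theorem 3.1 applies. In Theorem A we have $c\le F/f\le b$. Since $b-c\le b^2/c$, condition (1.2), divided by $c$, implies (3.1) with $K=b$. □

**Remark 3.1.** In Theorem 3.1, the domination is strict at some $\theta$ unless $\pi$ is constant. Indeed, the expectation in (3.2) integrates over $\theta$ to $\int\|\nabla m/m\|^2$, which vanishes only if $m$ is constant. In that case $\phi*\Delta\pi=0$ with $\Delta\pi\le0$, so $\pi$ is positive and harmonic, hence constant.

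## 4. The case of nondecreasing $F(t)/f(t)$

Here $F/f$ may be unbounded, but we can take $K=\sigma^2$. We use a classical fact [7, Theorem 9.3]: a locally integrable function on $\mathbb R^p$ with nonpositive distributional Laplacian has a version whose means over concentric spheres are nonincreasing in the radius, for every center.

**Corollary 4.1.** *Assume (1.1) and (2.2), and suppose that $Q=F/f$ is nondecreasing. If (3.1) holds with $K=\sigma^2$, then $\delta_\pi$ dominates $X$. In particular, Theorem B holds.*

*Proof.* Let $S$ be distributed as $\|X-\theta\|$. By (2.1), $\sigma^2=E[Q(S^2)]\ge c$, so (3.1) gives $\Delta\pi\le0$. The mean $A_x(s)$ of $\pi$ over the sphere with center $x$ and radius $s$ is therefore nonincreasing in $s$. Since $Q$ is nondecreasing, the covariance inequality yields
$$
M(x)=E\big[Q(S^2)\,A_x(S)\big]\le E[Q(S^2)]\;E[A_x(S)]=\sigma^2\,m(x),
$$
and Theorem 3.1 applies.

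In Theorem B, condition (1.3) implies $(d^2/c)\,\|\nabla\pi\|^2/\pi+2c\,\Delta\pi\le0$. Moreover,
$$
\sigma^2-c\le\frac{\sigma^4}{c}\le\frac{E[Q^2(S^2)]}{c}=\frac{d^2}{c},
$$
so (3.1) holds with $K=\sigma^2$. □

The proof uses neither the superharmonicity of $w$ nor any other property of it beyond (1.3). Taking $w=\|\nabla\pi\|^2/\pi$, it therefore also gives [3, Corollary 4.1], without that corollary's assumption that $\Delta\pi$ is subharmonic.

## 5. Illustrating the results

### 5.1. Prior densities

**Example 1.** Let $\pi(\theta)=(\|\theta\|^2+a)^{-k}$ with $a,k>0$. This prior satisfies (2.2). With $t=\|\theta\|^2$, the left side of (3.1) equals
$$
\frac{4k\,\pi(\theta)}{t+a}\left[\big\{(K+c)\,k+2c\big\}\frac{t}{t+a}-c\,p\right].
$$
So (3.1) holds exactly when
$$
k\le\frac{p-2}{1+K/c}. \tag{5.1}
$$
The bounds obtained in [3] are $(p-2)/(2+b^2/c^2)$ and $(p-2)/(2+d^2/c^2)$, which never exceed $(p-2)/3$. For the normal density $K=c$, and (5.1) is the whole superharmonic range $k\le(p-2)/2$.

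**Example 2.** By the Cauchy–Schwarz inequality, (3.1) is preserved under finite positive combinations of translates. Corollaries 3.1 and 4.1 therefore cover the nonspherical priors
$$
\pi(\theta)=\sum_{j=1}^n\lambda_j\,(\|\theta-\theta_j\|^2+a)^{-k},\qquad\lambda_j>0,
$$
whenever (5.1) holds with the corresponding $K$. The Bayes rules are multiple shrinkage estimators of the kind introduced by George [6] in the normal case.

### 5.2. Sampling densities

**Example 3.** For $f(t)\propto(t+A)e^{-t/2}$ we have $F/f=1+2/(t+A)$. This density is considered in [3] for $A>2$, and it is not unimodal for $A<2$. Corollary 3.1 applies for every $A>0$, with $c=1$ and $b=1+2/A$. The bound (5.1) becomes $k\le(p-2)/(2+2/A)$.

**Example 4.** For the Student density with $\nu$ degrees of freedom, $F/f=(t+\nu)/(p+\nu-2)$. Theorem B requires $\nu>4$ for $d$ to be finite. Corollary 4.1 applies for every $\nu>2$, with $c=\nu/(p+\nu-2)$ and $\sigma^2=\nu/(\nu-2)$. The bound (5.1) becomes $k\le(p-2)(\nu-2)/(p+2\nu-4)$.

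## 6. Concluding remarks

Three auxiliary parts of the argument in [3] are no longer needed.

- The geometric lemma on $\nabla M\cdot\nabla m$ is replaced by the identity (1.4).
- The lemmas on differentiating the marginals under decay conditions on $f$ are replaced by the observation that $\phi,\Phi\in L^1\cap L^\infty$.
- The lemma on finiteness of the risk is unnecessary, since Fatou's lemma bounds the risk directly.

The two theorems now share one estimate and differ only in how $M\le Km$ is checked.

As in [3], the prior $\|\theta\|^{2-p}$ is not covered; for it, see [5, 8]. Nor do we recover the results of [4], where the Berger condition is removed for power priors when $F/f$ is nonincreasing.

## Appendix A: Priors with unbounded derivatives

This appendix is needed only if $C_b^2$ in (2.2) is read as requiring a bound on $\pi$ but not on its derivatives.

**Proposition A.1.** *The domination statements of Theorem 3.1 and Corollaries 3.1 and 4.1 remain true if (2.2) is replaced by the assumption that $\pi$ is positive, belongs to $W^{2,1}_{loc}(\mathbb R^p)$ and is bounded outside a ball.*

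*Proof.* We still have $\pi\in L^1+L^\infty$. So $m$ and $M$ are bounded and continuous, and (2.4) holds with the weak gradient $\nabla M=\nabla\Phi*\pi$. The corollaries only verify $M\le Km$ and (3.1), so it suffices to treat the theorem.

Let $\rho_n\ge0$ be standard mollifiers and put $\pi_n=\rho_n*\pi$. Then $\pi_n$ satisfies (2.2), and its marginals satisfy $\rho_n*M\le K\,\rho_n*m$. By the Cauchy–Schwarz inequality and (3.1),
$$
(K-c)\,\frac{\|\nabla\pi_n\|^2}{\pi_n}\le\rho_n*\frac{(K-c)\|\nabla\pi\|^2}{\pi}\le-2c\,\Delta\pi_n .
$$
Theorem 3.1 thus gives $R(\theta,\delta_{\pi_n})\le p\sigma^2$. Since $\rho_n*m\to m>0$ and $\rho_n*\nabla M\to\nabla M$ almost everywhere, Fatou's lemma gives $R(\theta,\delta_\pi)\le p\sigma^2$. □
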